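# Mobile Defects Outrun Nucleation: the Vogel–Fulcher Law in a Many-State Lattice Glass with Squared Interaction Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium heat-bath dynamics of a short-range Potts version of the spin glass with interaction matrix $K=-JJ^T$, in dimension $d\ge2$. The nonzero entries of $J$ are independent signs, and the number of states per site is exponential in a large but fixed parameter $M$. We work above the entropy crisis, in the window where $\ell\asymp(T-T_K)^{-1}$ lies between a large constant and a small power of $M$. In this window the mosaic length is of order $\ell$. On tori below an exponentially large size the relaxation time obeys the nucleation law $\ln\tau\asymp M\ell^{d-1}$. We prove that this law fails in the thermodynamic limit. Rare mobile defects then give $\ln\tau\asymp M\ell^{d-2}$ for $d\ge3$ and $\ln\tau\asymp M\ln\ell$ for $d=2$, with upper and lower bounds that match up to constants. For $d=3$ this is the Vogel–Fulcher law, with surface exponent $\theta=2$ and barrier exponent $\psi=1$.

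## I. Introduction

Mean-field spin glasses with a one-step transition are the basis of the random first order theory of structural glasses [1]. Dean and Ritort [2] found that the two-body matrix $K=-JJ^T$ produces such a transition. The mean-field theory has since been extended to general spectra [3], and a formula for the free energy at all temperatures is now available [4]. The last question in [2] is of another kind. It asks how activated processes modify the mean-field behavior when $J$ is a short-range matrix on a lattice.

The standard answer is the mosaic picture [1,5]. A configurational entropy $\Sigma$ competes with a surface cost and selects a length $\xi\sim\Sigma^{-1/(d-\theta)}$. The relaxation time is then written $\ln\tau\sim\xi^\psi$. The Vogel–Fulcher or Adam–Gibbs law $\ln\tau\sim1/\Sigma$ requires $\psi=d-\theta$, and was obtained in [1] from a wetting argument giving $\theta=\psi=d/2$. Instanton calculations give instead $\theta=\psi=d-1$ [6,7]. Franz [6] also found a droplet action of order $\Sigma^{-(d-2)}$ in an annealed two-replica potential, but left its relation to the dynamics unresolved.

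Simulations of a three-dimensional liquid by Cammarota et al. [8] gave a third answer, $\theta=2$ and $\psi=1$. This violates the expected inequality $\psi\ge\theta$ and has been regarded as a puzzle [9]. An entropic reduction of barriers was suggested in [8], and the role of facilitation is discussed in [10].

The general rigorous inequalities of Montanari and Semerjian [11] place $\tau$ roughly between $\xi$ and $\exp(C\xi^d)$. Much sharper results exist for kinetically constrained and plaquette models [12,13], where the divergence is at zero temperature. The model closest to ours is the one-dimensional random energy model of Franz, Parisi and Ricci-Tersenghi [14], who studied its mosaic length.

In this paper we determine both exponents for a many-state lattice version of the $K<0$ model, in the temperature window (3) below. For $d\ge3$ we find $\theta=d-1$ and, in the thermodynamic limit, $\psi=d-2$. The value $\psi=d-1$ holds in smaller systems, so the large-$M$ and large-volume limits do not commute. The main step is the upper bound on $\tau$, for which we construct a defect that crosses the glass without paying the surface cost. We use Potts variables and $\pm1$ couplings. The Ising model with Gaussian $J$ proposed in [2] is not covered.

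## II. The model

Fix $d\ge2$ and $0<a<\ln2$. Each site $x$ of the torus $(\mathbb Z/n\mathbb Z)^d$ carries a spin $S_x\in\{1,\dots,Q\}$, where $Q=\lceil e^{daM}\rceil$. For every site $x$, state $s$ and bond $e\ni x$, let $J_{x,e}(s)$ be an independent uniform vector in $\{\pm1\}^M$. The Hamiltonian is
$$
H(S)=\sum_eE_e(S),\qquad E_e(S)=\tfrac14\left|J_{x,e}(S_x)+J_{y,e}(S_y)\right|^2\quad\text{for }e=\{x,y\}. \tag{1}
$$
In the occupation numbers $\hat S_{x,s}=\mathbf 1\{S_x=s\}$ this reads $H=-\frac14\hat S^TK\hat S$ with $K=-JJ^T$. We write $\mu=e^{-\beta H}/Z$, and an overline denotes the disorder average.

Put $u=1/(1+e^\beta)$ and $I(v)=\ln2+v\ln v+(1-v)\ln(1-v)$. Up to the rounding of $Q$, the annealed entropy per bond is $M\Sigma$, where
$$
\Sigma=a-I(u),\qquad \ell=a/\Sigma . \tag{2}
$$
It vanishes linearly at a temperature $T_K>0$, so $\ell\asymp(T-T_K)^{-1}$ as $T\downarrow T_K$. We assume throughout that
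$$
\ell_0\le\ell\le M^{1/(4d(d+1))},\qquad n\ge M. \tag{3}
$$
The positive constants $c,C,\ell_0$ depend only on $d$ and $a$. In proofs $c$ and $C$ may change from line to line. The constant $\ell_0$ is chosen last and large, which also makes $M$ large.

Each site is updated at rate one by the heat-bath rule, and $S(0)$ has law $\mu$. The autocorrelation
$$
\phi(t)=\overline{\Pr\big(S_0(t)=S_0(0)\big)}
$$
is nonincreasing by reversibility. We set $\tau=\inf\{t:\phi(t)\le1/2\}$.

The cavity overlap $q(L)$ is the disorder-averaged probability that $S_0$ is unchanged when an equilibrium configuration is resampled from $\mu$ inside the cube of odd side $L\le n$ centered at $0$. Finally, put
$$
\Delta=\ell^{d-2}\ \ (d\ge3),\qquad \Delta=\ln\ell\ \ (d=2).
$$

**Theorem 1 (large systems).** Assume (3).

(a) If $t\le e^{cM\Delta}$, then $\phi(t)\ge1-1/M$.

(b) If $n\ge e^{CM\Delta}$ and $t\ge e^{CM\Delta}$, then $\phi(t)\le1/M$.

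**Theorem 2 (small systems).** Assume (3) and $n\le e^{cM\ell^{d-2}}$. Then $\phi(t)\ge1-1/M$ for $t\le e^{cM\ell^{d-1}}$, and $\phi(t)\le1/M$ for $t\ge e^{CM\ell^{d-1}}$.

**Theorem 3 (mosaic length).** Assume (3). Then $q(L)\ge1-1/M$ for $L\le\ell/5$, and $q(L)\le1/M$ for $L\ge16\ell$.

For example, take $d=3$, a fixed large $M$, and $CM^{-1/48}\le T-T_K\le c$. Then every sufficiently large torus satisfies
$$
\frac{cM}{T-T_K}\le\ln\tau\le\frac{CM}{T-T_K}.
$$

The idea behind the exponent is as follows. A cube of side $\rho\ll\ell$ is frozen by its boundary unless its energy per bond exceeds the equilibrium value by about $M/\rho$. Equilibrium fluctuations have a quadratic cost, so such warming has probability about $\exp(-M\rho^d\rho^{-2})$. A defect is a nest of warmed cubes on all dyadic scales up to $\ell$. We shall show that each level can move inside the next one.

## III. The Density of States in a Box

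For a set of sites $V$, let $\mathcal B(V)$ be the bonds with at least one end in $V$, and $\partial V$ those with exactly one. Put $H_V=\sum_{e\in\mathcal B(V)}E_e$. A *filling* of $V$ is a choice of its spins. A *box* is a product of intervals, each with at most $\ell^{d+1}$ sites, so it has at most $M^{1/4}$ sites. Distances are in the maximum norm.

Given either of its two vectors, a bond energy has law $p(k)=2^{-M}\binom Mk$. Define
$$
z=\sum_kp(k)e^{-\beta k}=e^{-M(I(u)+\beta u)},\qquad \pi(k)=p(k)e^{-\beta k}/z .
$$
Thus $\pi$ is the binomial law with parameters $M$ and $u$. Also define
$$
A_V=Q^{|V|}z^{|\mathcal B(V)|},\qquad w_V(S)=A_V\,e^{-\beta(H-H_V)(S)}/Z .
$$
The weight $w_V$ depends only on the spins off $V$. It describes the system with a hole at $V$, and $w_\emptyset=\mu$.

Let $r_j=2^{j+2}$ for $j\ge0$, and let $r=r_h$ be the term with $4\ell\le r<8\ell$. An energy $k$ is *$\rho$-soft* if
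$$
I(k/M)\le a(1-2/\rho).
$$
Since $I(u)=a(1-1/\ell)$, every $k$ with $|k/M-u|\le c/\ell$ is $r$-soft. By (3) we have $\ell\le M^{1/24}$, so Hoeffding's inequality gives
$$
\pi(k\text{ is not }r\text{-soft})\le e^{-M^{2/3}}. \tag{4}
$$

For a box $\Lambda$ and a profile $\mathbf k=(k_e)_{e\in\mathcal B(\Lambda)}$, let $\Omega_\Lambda(S,\mathbf k)$ be the set of configurations that equal $S$ off $\Lambda$ and have these bond energies. Its mean size is $N_\Lambda(\mathbf k)=Q^{|\Lambda|}\prod_ep(k_e)$. The profile is *admissible* if, for some integer $\rho\in[4,r]$, all sides of $\Lambda$ are at least $\rho-1$ and all $k_e$ are $\rho$-soft.

Put $\Gamma=\exp(M^{1/3})$. The notation $X=\Gamma^{\pm i}Y$ means $\Gamma^{-i}Y\le X\le\Gamma^iY$. The next lemma is in the spirit of Spencer's extension counts [15].

**Lemma 1.** There is a disorder event $\mathcal R$ of probability at least $1-e^{-M^2}$ on which the following holds. For every box $\Lambda$ within distance $e^{M^2}$ of the origin, every admissible $\mathbf k$, every $S$, and all $x\in\Lambda$ and $s$,
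$$
|\Omega_\Lambda(S,\mathbf k)|=\Gamma^{\pm1}N_\Lambda(\mathbf k),\qquad |\{S'\in\Omega_\Lambda(S,\mathbf k):S'_x=s\}|\le e^{-M^{2/3}}N_\Lambda(\mathbf k). \tag{5}
$$

*Proof.* For $U\subseteq\Lambda$, let $\mathcal B_U$ be the bonds of $\mathcal B(\Lambda)$ with no end in $\Lambda\setminus U$. A coordinate line of $\Lambda$ has $L\ge\rho-1$ sites and $L+1$ bonds along it. Unless the whole line lies in $U$, it has no more bonds in $\mathcal B_U$ than sites in $U$. Hence $|\mathcal B_U|\le d|U|\rho/(\rho-1)$. Since $p(k)\ge e^{-MI(k/M)}/(M+1)$,
$$
Q^{|U|}\prod_{e\in\mathcal B_U}p(k_e)\ge\exp\big(|U|\,[daM/r-2d\ln(M+1)]\big)\ge\delta^{-|U|},\qquad\delta=e^{-M^{3/4}}.
$$

Fix $\Lambda$, $\mathbf k$ and the boundary spins, and condition on the vectors outside $\Lambda$. Write $X=|\Omega_\Lambda|$, $N=N_\Lambda$ and $\nu=M^4$.

Reveal the vectors used by $i$ given fillings. For another filling, let $U$ be the set of sites where it uses a revealed state. At most $i^{|U|}Q^{|\Lambda|-|U|}$ fillings have a given $U$. For each of them, the energies outside $\mathcal B_U$ are independent with law $p$. The conditional mean of $X$ is therefore at most
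$$
N\sum_U(i\delta)^{|U|}=N(1+i\delta)^{|\Lambda|}.
$$
By induction on the order of the moment, $\overline{X^\nu}\le(2N)^\nu$. If the state at $x$ is prescribed, reveal its vectors at the start. Then only sets $U\ni x$ contribute, and the $\nu$th moment is at most $(2\nu\delta N)^\nu$. By Markov's inequality, each upper bound in (5) fails with probability at most $2^{-\nu}$.

For the lower bound, take $\nu$ disjoint sets of $\lfloor Q/\nu\rfloor$ states. Let $X_i$ count the elements of $\Omega_\Lambda$ that use only the $i$th set on $\Lambda$. These counts are independent, with common mean $N'\ge N(2\nu)^{-|\Lambda|}\ge2N/\Gamma$. The computation above gives
$$
\overline{X_i^2}\le N'^2(1+2\nu\delta)^{|\Lambda|}\le2N'^2 .
$$
By the Paley–Zygmund inequality, $X_i\ge N'/2$ with probability at least $1/8$. So the lower bound fails with probability at most $(7/8)^\nu$.

There are at most $e^{CM^2}$ choices of box, profile, boundary spins, $x$ and $s$. A union bound completes the proof. ∎

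All boxes used below lie in the region covered by Lemma 1. Statements about a fixed disorder sample are made on $\mathcal R$.

Write $\pi(\mathbf k)=\prod_e\pi(k_e)$. For admissible profiles, (5) gives
$$
\mu\big(\Omega_\Lambda(S,\mathbf k)\big)=\Gamma^{\pm1}\pi(\mathbf k)\,w_\Lambda(S). \tag{6}
$$
Next let $B\subset\Lambda$ be boxes with sides at least $\rho-1$, where $4\le\rho\le r$. Let $\mathbf k$ be a $\rho$-soft profile on the *shell* $\mathcal B(\Lambda)\setminus\mathcal B(B)$. Extend it by $\rho$-soft values and apply (6) to both boxes. This gives
$$
\sum_\eta w_B(S\eta)=\Gamma^{\pm2}\pi(\mathbf k)\,w_\Lambda(S). \tag{7}
$$
Here $\eta$ runs over the fillings of $\Lambda\setminus B$ with shell energies $\mathbf k$, and $S\eta$ combines $\eta$ with $S$ off $\Lambda$.

Let $\mathsf P$ be the joint law of the disorder and an equilibrium configuration. We need a local form of the planting method [16], with an error that does not grow with $n$.

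**Lemma 2.** Let $W$ be a union of $\nu$ boxes, with sides at least $r$ and mutual distances at least $2$. There is a probability law $\mathsf P_W$ such that
$$
\mathsf P(\,\cdot\,\cap\mathcal R)\le(2\Gamma)^\nu\,\mathsf P_W(\,\cdot\,).
$$
Under $\mathsf P_W$ the energies $E_e(S)$, $e\in\mathcal B(W)$, are independent with law $\pi$. Given $S$, the unused vectors $J_{x,e}(s)$, with $x\in W$ and $s\ne S_x$, are uniform and independent of each other and of the remaining vectors.

*Proof.* Sum (6) over $r$-soft profiles and use (4). The partition function of each box $\Lambda$ is then at least $A_\Lambda/(2\Gamma)$, for every boundary condition. Hence $Z\ge(2\Gamma)^{-\nu}A_WZ'$, where $Z'$ is the partition function with $W$ and $\mathcal B(W)$ deleted.

Define $\mathsf P_W$ by replacing $Z$ with $A_WZ'$ in the density of $\mathsf P$. The number $Z'$ does not involve the vectors on $\mathcal B(W)$. Given $S$, these vectors are simply tilted by $\prod_{e\in\mathcal B(W)}e^{-\beta E_e(S)}/z$. This proves the normalization and the stated properties. ∎

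Let $\Lambda_x=x+\{0,\dots,r-1\}^d$. Call this cube *good* if all its bond energies, on $\mathcal B(\Lambda_x)$, are $r$-soft. For $\nu$ such cubes at mutual distances at least $2$, Lemma 2 and (4) give
$$
\mathsf P(\mathcal R\text{ holds and none of them is good})\le e^{-\nu\sqrt M}. \tag{8}
$$

Let $g=(g^s)_{s\le Q}$ be a probability vector that depends on the disorder and on the spins off $\Lambda_0$. Given these spins and a good profile, $\mu$ is uniform on $\Omega_{\Lambda_0}$. By (5), each value of $S_0$ then has probability at most $\Gamma e^{-M^{2/3}}$. Together with (8) this gives
$$
\overline{\mu[g^{S_0}]}\le2e^{-\sqrt M}. \tag{9}
$$
A cavity of side $L\ge16\ell$ contains $\Lambda_0$. Taking for $g$ the law of $S_0$ given the outside of the cavity proves the second half of Theorem 3.

## IV. The Frozen Regime

### A. Locked regions

Put $m=\lfloor(\ell/5)^d\rfloor$. In this subsection $V$ is a connected set of at most $m$ sites. It fits in a box to which Lemma 2 applies. At most $e^{Cm}\le\Gamma$ such sets contain a given site.

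Let $\epsilon_V=e^{-aM|\partial V|/8}$ and $b=|\mathcal B(V)|=d|V|+|\partial V|/2$. Let $Y_V(S)$ be the sum of $e^{-\beta H_V(S')}$ over the configurations $S'$ that differ from $S$ exactly on $V$. We say that, in $S$,

* $V$ is *locked* if $Y_V\le\epsilon_Ve^{-\beta H_V}$;
* $V$ is *hot* if $\beta(H_V-Mbu)\ge aM|\partial V|/8$.

**Lemma 3.** We have
$$
\mathsf P(\mathcal R,\ V\text{ neither hot nor locked})\le4\Gamma\epsilon_V,\qquad
\mathsf P(\mathcal R,\ V\text{ not locked})\le e^{-cM|V|^{1-2/d}}.
$$

*Proof.* The isoperimetric inequality $|\partial V|\ge2d|V|^{1-1/d}$ gives
$$
b\le\tfrac12|\partial V|(1+|V|^{1/d})\le\ell\,|\partial V|/8 .
$$
Therefore
$$
A_V\le2\exp\big(M[\Sigma b-a|\partial V|/2]-\beta Mbu\big)\le2\epsilon_V^3e^{-\beta Mbu}.
$$
If $V$ is not hot and $Y_V\le A_V/(2\epsilon_V)$, it follows that $V$ is locked.

Under the law of Lemma 2 the mean of $Y_V$ is at most $A_V$, so Markov's inequality gives the first bound. Under the same law $H_V$ is binomial with parameters $Mb$ and $u$. By Hoeffding's inequality, $V$ is hot with probability at most
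$$
e^{-cM|\partial V|^2/|V|}\le e^{-cM|V|^{1-2/d}}.
$$
The factors of $\Gamma$ are absorbed by reducing $c$. ∎

Let $\mathcal X_V$ be the set of configurations that differ exactly on $V$ from some configuration in which $V$ is locked. Summing the definition of locking gives
$$
\mu(\mathcal X_V)\le\epsilon_V .
$$
Both locking and membership of $\mathcal X_V$ depend only on the spins in $V$ and next to $V$.

A *cluster* at time $t$ is a connected component of $\{x:S_x(t)\ne S_x(0)\}$. If $V$ is a cluster and is locked in $S(0)$, then $S(t)\in\mathcal X_V$. Summing over $V\ni0$ and using Lemma 3, we obtain at every fixed time
$$
\overline{\Pr(0\text{ lies in a cluster of at most }m\text{ sites})}\le e^{-cM}. \tag{10}
$$
This uses only that both configurations have law $\mu$. It therefore applies to a resampled cavity of side $L\le\ell/5$, and completes the proof of Theorem 3.

The configuration just after an update of a given site also has law $\mu$. Counting updates in and next to $V$ gives
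$$
\Pr(V\text{ is locked in }S(0)\text{ and is a cluster at some time}\le t)\le Cmt\,\epsilon_V. \tag{11}
$$

### B. The history of a large cluster

By monotonicity of $\phi$ we may take $t$ equal to the threshold in the lower bound to be proved. In particular $t\ge e^{cM}$.

Let $v(y)$ be the size of the cluster of $y$, truncated at $m+1$. It is zero if $y$ lies in no cluster. Suppose $v(y)=v\ge2$, and go back to the last update that changed $v(y)$. Let $x$ be the updated site.

* If $x$ joined the disagreement set, the previous cluster of $y$ had at most $m$ sites. The new cluster is the union of $x$ and at most $2d$ old ones.
* If $x$ left the disagreement set, the new cluster of $y$ has at most $m$ sites, is adjacent to $x$, and is part of the old one.

In both cases $|x-y|\le m$. Moreover, just before the update, some neighbor $y'$ of $x$ had $v(y')\ge(v-1)/(2d)$.

Suppose $v(0)=m+1$ at time $t$. Repeat this step, backwards in time, until $v=1$. We obtain a chain of updates at decreasing times, with spatial steps at most $m+1$. The mean number of such chains of length $\nu$ is at most $((2m+3)^dt)^\nu/\nu!$, which is less than $e^{-\nu}$ for $\nu=\lceil t^{3/2}\rceil$. Except with probability $e^{-M}$, the chain therefore stays within distance $R=\min(n,t^2)$ of the origin.

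Consider the term of the chain that follows the last one with $v=m+1$. Its cluster has between $m/(2d)$ and $m$ sites, and we call it the *nucleus*. Apply Lemma 3 and (11) to all possible nuclei, and add (10):
$$
1-\phi(t)\le e^{-cM}+R^d\left(e^{-cM\ell^{d-2}}+t\,e^{-cM\ell^{d-1}}\right). \tag{12}
$$
With $R\le t^2$ this proves Theorem 1(a) for $d\ge3$. With $R\le n$ it proves the first assertion of Theorem 2 for every $d\ge2$.

### C. Two dimensions

Let $d=2$ and $t=\ell^{c_1M}$, with $c_1$ small. If $\ell\le|V|\le m$, then $\epsilon_V\le e^{-aM\sqrt\ell/2}$. Use the first bound of Lemma 3, together with (11) and a union bound. Except with probability $e^{-cM}$, every cluster of this size that appears by time $t$ within distance $R$ of the origin is hot in $S(0)$.

Follow the chain from the site $y$ of the nucleus until the size first drops below $\ell$. All clusters before that point are hot, and the size falls by a factor of at most $8$ per step. Let $\nu\asymp\ln\ell$ be the number of intervals $[8^j,8^{j+1})$ contained in $[\ell,m/4]$. We select $\nu$ of these clusters.

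* If this part of the chain stays within distance $\ell^3/4$ of $y$, choose one cluster with size in each interval.
* Otherwise, for each $0\le j<\nu$, choose a cluster whose chain site has distance from $y$ in $[5j(m+1),(5j+1)(m+1))$. These clusters have disjoint bond sets.

In either case the selected sets $V_1,\dots,V_\nu$ lie in one box around $y$. Let $g_j$ be the indicator of $\mathcal B(V_j)$, normalized to Euclidean length one. Then $g_i\cdot g_j\le C8^{-|i-j|/2}$, so $g=\sum_jg_j$ satisfies $|g|^2\le C\nu$. Since the sets are hot and $|\partial V_j|\ge4|V_j|^{1/2}$,
$$
\sum_eg(e)(E_e-Mu)\ge cM\nu .
$$
For a fixed family, Lemma 2 and Hoeffding's inequality bound the probability of this by $2\Gamma e^{-cM\nu}$. There are at most $CR^2(\ell^6\Gamma)^\nu$ families. The total is at most $t^4e^{-cM\ln\ell}$, which proves Theorem 1(a) for $d=2$ when $c_1$ is small.

## V. The Mobile Defects

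Functions in this section take values in a Euclidean space. For a function $g$ of the spins off $V$, put
$$
D_V(g)=\sum_Sw_V(S)\sum_{S'\sim S}|g(S)-g(S')|^2,\qquad D=D_\emptyset .
$$
Here $S$ and $S'$ are configurations off $V$ that differ at one site. Such a change alters $w_V$ by a factor of at most $e^{CM}$.

### A. Two variance bounds

The first bound is the usual canonical path estimate [17,18]. The second adapts the two-block method [17].

**Lemma 4.** Let $F$ be disjoint from $V$. Suppose $F$ can be ordered so that at most $\chi$ bonds join any initial segment to the rest of $F$. Let $\Pi_Fg$ be the average of $g$ over the spins in $F$, with weights $w_V$. Then
$$
\sum_Sw_V(S)\,|g-\Pi_Fg|^2\le|F|\,e^{2\beta M\chi}D_V(g).
$$

*Proof.* Fix the other spins, and let $\lambda$ be the normalized weight on fillings of $F$. Given two fillings $\sigma,\sigma'$, exchange their first $i$ spins to get $\sigma^i,\tilde\sigma^i$. This is a bijection on pairs. Only the bonds across the cut change the sum of the two energies, so
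$$
\lambda(\sigma)\lambda(\sigma')\le e^{2\beta M\chi}\lambda(\sigma^i)\lambda(\tilde\sigma^i).
$$
Now use $|g(\sigma)-g(\sigma')|^2\le|F|\sum_i|g(\sigma^i)-g(\sigma^{i+1})|^2$. Bound the $i$th term by the sum over all changes of $\sigma^i$ at site $i+1$, and sum over $\tilde\sigma^i$. ∎

In lexicographic order, a cube of side $\rho$ has $\chi\le d\rho^{d-1}$. One face of it has $\chi\le d\rho^{d-2}$.

**Lemma 5.** Let $4\le\rho\le r$, let $\Lambda$ have sides in $[\rho,r+1]$, and let $\mathbf k$ be $\rho$-soft. Under the uniform law on $\Omega_\Lambda(S,\mathbf k)$,
$$
\operatorname{Var}g\le e^M\sum_B\mathbb E\operatorname{Var}_Bg .
$$
The sum is over cubes $B\subseteq\Lambda$ of side $\rho$, and $\operatorname{Var}_B$ is the variance given the spins off $B$.

*Proof.* Suppose some side exceeds $\rho$. Let $F_1,F_2$ be the two end layers in that direction, and let $\Lambda'$ be the box between them.

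No bond joins $F_1$ to $F_2$. The pairs of their fillings with the correct energies outside $\mathcal B(\Lambda')$ therefore form a product set. By (5), each pair has $\Gamma^{\pm1}N_{\Lambda'}$ extensions. The law of the pair is thus within a factor $\Gamma^2$ of the uniform product law.

Let $g_i$ be the mean of $g$ given the filling of $F_i$. Under a product law, the variance of $g_1$ is at most the mean of $|g_1-g_2|^2$. Hence $\operatorname{Var}g_1\le\Gamma^4\,\mathbb E|g_1-g_2|^2$, and
$$
\operatorname{Var}g\le3\Gamma^4\left(\mathbb E\operatorname{Var}_{\Lambda\setminus F_1}g+\mathbb E\operatorname{Var}_{\Lambda\setminus F_2}g\right).
$$
After at most $dr$ iterations only cubes of side $\rho$ remain, and $(6\Gamma^4)^{dr}\le e^M$. ∎

### B. A defect acts as a hole

Nested mobile droplets are familiar from kinetically constrained models [12]. Here the nest is built from energy fluctuations.

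For $1\le j\le h$, let $k_j$ be the smallest $r_{j-1}$-soft integer, and put $k_0=k_1$. Since $r_j<8\ell$, we have $|k_j/M-u|\le C/r_j$. The standard lower bound on binomial probabilities then gives
$$
\pi(k_j)\ge e^{-CM/r_j^2}. \tag{13}
$$

A *$j$-cube* is a cube of side $r_j$. A *$j$-box* is a $j$-cube, or the union of two $j$-cubes that differ by a unit translation. For $j\ge1$, let $B_\Lambda$ be the $(j-1)$-cube at the lowest corner of the $j$-box $\Lambda$.

A configuration has a *defect* in a $0$-box $\Lambda$ if all energies on $\mathcal B(\Lambda)$ equal $k_0$. For $j\ge1$, it has a defect in a $j$-box $\Lambda$ if it has one in $B_\Lambda$ and all energies on the shell $\mathcal B(\Lambda)\setminus\mathcal B(B_\Lambda)$ equal $k_j$.

Write $s_j=\sum_{i=0}^jr_i^{d-2}$, so that $s_h\le C\Delta$. Apply (6) to the innermost box and (7) to each shell, and use (13). For a $j$-box $\Lambda$ and any $S$ off $\Lambda$, this gives
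$$
e^{-CMs_j}\,w_\Lambda(S)\le\mu(\text{defect in }\Lambda,\text{ spins }S\text{ off }\Lambda)\le e^Mw_\Lambda(S). \tag{14}
$$

Given a function $f$, we define a function $f_\Lambda$ of the spins off $\Lambda$. For a $0$-box, $f_\Lambda$ is the uniform average of $f$ over all fillings. For a $j$-box with $j\ge1$, $f_\Lambda(S)$ is the uniform average of $f_{B_\Lambda}$ over $\Omega_\Lambda(S,k_j)$, where the profile is constant. Thus $f_\Lambda$ is always a convex combination of values of $f$.

**Proposition 6.** Let $0\le j\le h$ and $\gamma_j=e^{CMs_j}$. For every $f$ and every $j$-box $\Lambda$:

(i) $D_\Lambda(f_\Lambda)\le\gamma_jD(f)$.

(ii) $\mu\big[\mathbf 1\{\text{defect in }\Lambda\}\,|f-f_\Lambda|^2\big]\le\gamma_jD(f)$.

(iii) If $\Lambda$ is a $j$-cube and $\Lambda^+$ is its union with a unit translate, then
$$
\sum_Sw_\Lambda(S)\,\mathbf 1\{\mathcal B(\Lambda^+)\setminus\mathcal B(\Lambda)\text{ is }r_j\text{-soft}\}\,|f_\Lambda-f_{\Lambda^+}|^2\le\gamma_jD(f).
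$$

Part (i) says that a defect lets its neighbors move as if the box were empty. Part (iii) lets the defect itself move. Indeed, by (6), the $r_j$-soft fillings of a $j$-cube $B$ have total weight at most $\Gamma w_B$. So for $j$-cubes $B,B'$ that differ by a unit translation, (iii) implies
$$
\mu\big[\mathbf 1\{\mathcal B(B\cup B')\text{ is }r_j\text{-soft}\}\,|f_B-f_{B'}|^2\big]\le4\Gamma\gamma_jD(f). \tag{15}
$$

*Proof of Proposition 6.* For $j=0$ the boxes have boundedly many sites. There are at most $e^{CM}$ fillings, their weights $\mu$ and $w_\Lambda$ are comparable within $e^{CM}$, and any two are joined by boundedly many single-site changes. The three claims follow from Jensen's inequality and the Cauchy–Schwarz inequality.

Let $j\ge1$, assume the claims at level $j-1$, and put $G=\gamma_{j-1}D(f)$. Write $X\lesssim Y$ for $X\le\exp(CMr_j^{d-2})Y$, where $C$ does not depend on $j$ or on the constant in $\gamma_{j-1}$. Write $X\approx Y$ if this holds in both directions. It suffices to bound each left side by $\lesssim G$.

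By (6) and (13), every $(j-1)$-cube or $j$-box $B$ satisfies
$$
\mu\big(\Omega_B(S,k_j)\big)\approx w_B(S). \tag{16}
$$

*Step 1: the inner defect mixes the box.* Let $\Theta_\Lambda$ be the event that all energies on $\mathcal B(\Lambda)$ equal $k_j$. These energies are $r_{j-1}$-soft. Any two $(j-1)$-cubes $B,B'\subset\Lambda$ are joined by at most $dr_j$ unit translations inside $\Lambda$. Hence (15) at level $j-1$ gives
$$
\mu\big[\mathbf 1_{\Theta_\Lambda}|f_B-f_{B'}|^2\big]\lesssim G .
$$
Given $\Theta_\Lambda$ and the outside spins, $\mu$ is uniform, and $f_\Lambda$ is the mean of $f_{B_\Lambda}$. Since $f_{B'}$ does not depend on the spins in $B'$, we have $\mathbb E\operatorname{Var}_{B'}f_{B_\Lambda}\le\mathbb E|f_{B_\Lambda}-f_{B'}|^2$. Lemma 5, with $\rho=r_{j-1}$, now shows that for every $(j-1)$-cube $B\subset\Lambda$,
$$
\mu\big[\mathbf 1_{\Theta_\Lambda}|f_B-f_\Lambda|^2\big]\lesssim G. \tag{17}
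$$
Sum over the fillings of $B$ using (16). This yields
$$
\sum_{S,\eta}w_B(S\eta)\,|f_B(S\eta)-f_\Lambda(S)|^2\lesssim G. \tag{18}
$$
Here $S$ runs over configurations off $\Lambda$, and $\eta$ over fillings of $\Lambda\setminus B$ with shell energies $k_j$. Let $P^S(\eta)$ be the marginal of the uniform law on $\Omega_\Lambda(S,k_j)$. For these $\eta$, (16) also gives
$$
w_\Lambda(S)P^S(\eta)\approx w_B(S\eta). \tag{19}
$$

*Step 2: proof of (i).* Let $S,S'$ differ at a site $y\notin\Lambda$.

If $y$ is not adjacent to $\Lambda$, take $B=B_\Lambda$. Then $P^S=P^{S'}$. By Jensen's inequality and (19), all such sites together contribute $\lesssim D_B(f_B)\le G$.

Otherwise $y$ has exactly one neighbor in $\Lambda$. Choose $B$ to contain that neighbor. No shell bond then touches $y$, so the allowed $\eta$ are the same for $S$ and $S'$. For each of them,
$$
\tfrac13|f_\Lambda(S)-f_\Lambda(S')|^2\le|f_\Lambda(S)-f_B(S\eta)|^2+|f_B(S\eta)-f_B(S'\eta)|^2+|f_B(S'\eta)-f_\Lambda(S')|^2 .
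$$
Multiply by $w_\Lambda(S)P^S(\eta)$, use (19), and sum over $S$, $S'$ and $\eta$. The middle term gives $\lesssim D_B(f_B)\le G$. The other two give $\lesssim G$ by (18), because there are $Q$ values at $y$ and $w_B(S\eta)\le e^{CM}w_B(S'\eta)$. There are at most $Cr_j^{d-1}$ adjacent sites, so $D_\Lambda(f_\Lambda)\lesssim G$.

*Step 3: proof of (ii).* Take $B=B_\Lambda$ and write $|f-f_\Lambda|^2\le2|f-f_B|^2+2|f_B-f_\Lambda|^2$. The first term is controlled by (ii) at level $j-1$. In the second, sum over the defect fillings of $B$ using the upper bound in (14), and apply (18).

*Step 4: proof of (iii).* Let $F=\Lambda^+\setminus\Lambda$. Given the spins off $\Lambda^+$, let $\mathcal A$ be the set of fillings of $F$ whose shell energies are $r_j$-soft. Let $\mathcal W$ be the set of those whose shell energies all equal $k_j$. By (7) and (13),
$$
w_\Lambda(\mathcal A)\le\Gamma^2w_{\Lambda^+}\lesssim w_\Lambda(\mathcal W). \tag{20}
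$$

Apply (17) to $\Lambda$ and to $\Lambda^+$ with the same $B\subset\Lambda$, and restrict both to $\Theta_{\Lambda^+}$. The triangle inequality eliminates $f_B$. Summing over the fillings of $\Lambda$ with (16) gives
$$
\sum_Sw_\Lambda(S)\,\mathbf 1_{\mathcal W}\,|f_\Lambda-f_{\Lambda^+}|^2\lesssim G. \tag{21}
$$

The set $F$ is a single layer, so Lemma 4 applies with $\chi\le dr_j^{d-2}$. With Step 2, it gives
$$
\sum_Sw_\Lambda(S)\,|f_\Lambda-\Pi_Ff_\Lambda|^2\lesssim D_\Lambda(f_\Lambda)\lesssim G. \tag{22}
$$

For $\eta\in\mathcal A$ and $\zeta\in\mathcal W$,
$$
\tfrac13|f_\Lambda(\eta)-f_{\Lambda^+}|^2\le|f_\Lambda(\eta)-\Pi_Ff_\Lambda|^2+|\Pi_Ff_\Lambda-f_\Lambda(\zeta)|^2+|f_\Lambda(\zeta)-f_{\Lambda^+}|^2 .
$$
Multiply by $w_\Lambda(\eta)w_\Lambda(\zeta)/w_\Lambda(\mathcal W)$, and sum over $\eta$, $\zeta$ and the outside spins. By (20)–(22) the result is $\lesssim G$. ∎

### C. The relaxation time

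Let $f^s(S)=\Pr(S_0(t)=s\mid S(0)=S)$. Then $f=(f^s)$ is a probability vector, and $\phi(t)=\overline{\mu[f^{S_0}]}$. By the spectral theorem, the heat-bath Dirichlet form of $f^s$ is at most $\mu(S_0=s)/t$. Every single-site transition has rate at least $e^{-CM}$. Hence, whatever the volume,
$$
D(f)\le e^{CM}/t. \tag{23}
$$
If $g$ is a probability vector that does not depend on the spins in $\Lambda_0$, then (9) gives
$$
\phi(t)\le2e^{-\sqrt M}+\overline{\mu\big[\min(1,|f-g|)\big]}. \tag{24}
$$

Take first $g=\Pi_{\Lambda_0}f$. Lemma 4 and (23) give $\mu[|f-g|^2]\le e^{CM\ell^{d-1}}/t$. This completes the proof of Theorem 2.

For Theorem 1(b) we take $g=f_{\Lambda_0}$ on $\mathcal R$, and any constant probability vector off $\mathcal R$. We shall find a defect and bring it to the origin.

By (6) and (14), a cube conditioned on its outside and on being good has a defect with probability at least $e^{-C_1M\Delta}$. Put $R=\lceil e^{2C_1M\Delta}\rceil$ and assume $n\ge4R$. Work in the square $[-R,R]^2$ of a coordinate plane, and call $x$ *open* if $\Lambda_x$ is good.

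*There is a long open path.* Suppose no open nearest-neighbor path joins $0$ to the boundary of the square. Then either $0$ is closed, or a circuit of closed sites surrounds it, with diagonal steps allowed. There are at most $\nu8^\nu$ such circuits of length $\nu$. Each contains at least $\nu/(2r+1)^2$ sites at mutual distances at least $r+1$. By (8), the probability that this happens and $\mathcal R$ holds is at most
$$
e^{-\sqrt M}+\sum_{\nu\ge1}\nu8^\nu e^{-\nu\sqrt M/(2r+1)^2}\le e^{-M^{1/4}}.
$$

*The path meets a defect.* Condition on the disorder and on the set of bonds that are not $r$-soft. This determines the open sites. By a fixed rule, choose a self-avoiding open path from $0$ to the boundary. On it choose $\lfloor R/(r+1)\rfloor$ sites at mutual distances at least $r+1$.

Condition also on the spins outside the corresponding cubes. The fillings of these cubes are then independent, each with its Gibbs law conditioned on being good. The probability that none has a defect is at most
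$$
\exp\big(-\lfloor R/(r+1)\rfloor\, e^{-C_1M\Delta}\big)\le e^{-M}.
$$

*The defect travels along the path.* Let $\mathcal G$ be the event that the square contains a self-avoiding open path $0=x_0,\dots,x_\nu$ with a defect in $\Lambda_{x_\nu}$. We have shown that $\mathsf P(\mathcal R\cap\mathcal G)\ge1-2e^{-M^{1/4}}$. On $\mathcal G$,
$$
|f-f_{\Lambda_0}|^2\le(2R+1)^2\Big(|f-f_{\Lambda_{x_\nu}}|^2+\sum_{i<\nu}|f_{\Lambda_{x_i}}-f_{\Lambda_{x_{i+1}}}|^2\Big).
$$
Every term is evaluated at the same configuration $S$, so no factor accumulates along the path. Bound the first term by a sum over all positions of a defect in the square, and the others by a sum over all pairs of adjacent open sites. Proposition 6(ii) and (15) at level $h$, together with (23), give
$$
\mu\big[\mathbf 1_{\mathcal G}|f-f_{\Lambda_0}|^2\big]\le CR^4\Gamma\gamma_hD(f)\le e^{CM\Delta}/t .
$$
By (24),
$$
\phi(t)\le3e^{-M^{1/4}}+\big(e^{CM\Delta}/t\big)^{1/2},
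$$
which proves Theorem 1(b). ∎

## VI. Conclusions

Within the window (3), this lattice model with $K=-JJ^T$ has the statics of the mosaic picture, with an ordinary surface tension. Its bulk dynamics is nevertheless faster than nucleation.

For $d\ge3$, a system too small to contain a defect must cross a barrier of order $M\ell^{d-1}$. A large system already contains defects at equilibrium, and both their rarity and their motion cost at most a constant times $M\ell^{d-2}$. In three dimensions this gives the pair $\theta=2$, $\psi=1$ measured in [8], from a reversible dynamics with no imposed kinetic constraint. We have not shown that the simulated liquid relaxes by this mechanism.

Three questions remain open. The first is the value of the constant in the Vogel–Fulcher law. The second is the behavior at fixed $M$ closer to $T_K$ than (3) allows, and in particular whether $\tau$ truly diverges. The third is the Ising model of [2], for either sign of $K$. Its states have internal entropy, so the uniform counting of Lemma 1 would have to be replaced by estimates on their free energies.
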